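# Compute-Optimal Training Generates Its Own Tokens-per-Parameter Coverage When the Exponents Are Left Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scaling law is fitted to past training runs and then used to choose the tokens-per-parameter (TPP) ratio of the next ones. We ask whether this loop produces the TPP coverage that its own fit needs. There is a clear obstruction: the Chinchilla law cannot be identified on its compute-optimal frontier, and a continuum of wrong laws predict exactly the losses of the runs they recommend. We prove that the loop succeeds nonetheless. Starting from a single ratio, with no deliberate exploration, five-parameter least squares accumulates expected excess loss $O(\sqrt T\log^8T)$ over $T$ rounds, for every true law in the interior of the search region. No policy improves on $\sqrt T$ in the minimax sense. The coverage comes from the degeneracy of the fit, which turns noise of size $t^{-1/2}$ into changes of allocation of size $t^{-1/4}$. Tying the two exponents removes this effect, even when they are truly equal. After a two-ratio pilot of $m$ rounds, the tied loop keeps an error of order at least $m^{-1/2}$ over any polynomial horizon, and its excess loss can be nearly linear in $T$.

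## 1 Introduction

Scaling laws predict a language model's loss from its parameter count $N$ and token count $D$, and their main use is to split a compute budget between the two (Kaplan et al., 2020; Hoffmann et al., 2022). Kricheli et al. (2026) show that runs at one TPP ratio leave the fit ill-conditioned when the two exponents are close. They give a threshold on the spread of the ratios that restores conditioning, and they recommend training at two well-separated ratios.

In that analysis the experimenter chooses the ratios. But models trained at a recommended ratio become data for the next fit, so the fit also chooses its own design. *If every model is trained at the optimum of the latest fit, does the necessary coverage ever appear?*

A remark of Kricheli et al. suggests that it does not. Their Lemma 4(g) gives a family of curves, $D\propto N^{\alpha/\beta}$, on which the design is exactly singular at every exponent gap. These curves are the compute-optimal frontier and its parallels. The loop therefore aims at a singular design, and it could come to rest on a wrong parallel without seeing a prediction fail. We show that the outcome depends on whether the two exponents are fitted separately.

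**Key contributions.** (i) A well-conditioned design wastes a fixed fraction of its compute, and every policy has worst-case excess loss of order at least $\sqrt T$ (Propositions 1 and 2). (ii) With free exponents, the loop attains this rate up to logarithms and recovers all five parameters (Theorem 1). (iii) With correctly tied exponents, the loop stays at the accuracy of its pilot (Theorem 2).

**Paper road-map.** Section 2 reviews related work, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A and B.

## 2 Related work

Kricheli et al. (2026) analyze fixed designs by Gauss-Newton linearization. They also report a second near-null direction on one ray, coming from the exponent columns. That direction drives Theorem 1, through a second-order term that linearization discards. Mlodozeniec and Frei (2026) certify how far near-optimal fits can disagree, and Czech et al. (2026) measure the compute lost to biased allocations. Jha et al. (2026) select runs with an acquisition function. Muennighoff et al. (2023) and Gadre et al. (2024) fit with tied exponents, and Liu and Gore (2026) argue that both exponents equal $1/3$.

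Our loop is a greedy, or certainty-equivalent, policy. Such policies can settle on a wrong action with positive probability (Lai and Robbins, 1982; den Boer and Zwart, 2014; Keskin and Zeevi, 2018). The resting points are self-confirming in the sense of Fudenberg and Levine (1993). Slivkins et al. (2025) call the associated wrong models *decoys*. For finite model classes, they prove that greedy has sublinear regret for all warm-up data exactly when no decoy exists. Their extension to infinite classes assumes finitely many actions and a margin.

The usual route to $\sqrt T$ regret is forced exploration (Broder and Rusmevichientong, 2012; Mania et al., 2019). Greedy is also known to succeed when random covariates supply the variation (Qiang and Bayati, 2016; Kannan et al., 2018; Bastani et al., 2021). The idea that a poorly excited adaptive system can excite itself appears in work on bursting (Anderson, 1985).

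The statistical mechanism has a classical fixed-design counterpart. Least-squares fits of two exponentials can coalesce or split according to the noise (van den Bos, 1980). Fourth-root rates occur in overfitted mixtures and other models with singular information (Chen, 1995; Rotnitzky et al., 2000).

**Relative to these analyses,** this paper adds a near-optimal rate for unmodified greedy least squares in a problem with a continuum of decoys, no random covariates, and singular information at the optimal action. It also gives a polynomial separation in which imposing a true constraint makes the policy worse.

## 3 Formal analysis

Informally, each round trains one model at each of several budgets. The runs of a round lie on a line in the $(\log N,\log D)$ plane. Coverage measures how much these lines vary, and waste measures how far they are from optimal.

Write $x=\log N$, $y=\log D$ and $\theta=(A,B,E,\alpha,\beta)$. The Chinchilla law is
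$$L_\theta(x,y)=E+Ae^{-\alpha x}+Be^{-\beta y}.$$
The search region $\Theta\subset(0,\infty)^5$ is compact and convex, and the true law $\theta^*$ lies in its interior. Compute is $6ND$, so we call $v=x+y$ the log budget.

**Definition 1 (Ladder, lines and frontier).** A *ladder* is a fixed list $v_1<\dots<v_n$ with $n\ge5$. A *line* $\ell=(a,b)$, with $0<a<1$, trains size $x=av+b$ at log budget $v$. Its loss vector $\Psi(\theta,\ell)\in\mathbb R^n$ has entries
$$\Psi_j(\theta,\ell)=L_\theta\bigl(av_j+b,\ (1-a)v_j-b\bigr).$$
The ray $D=kN$ is the line $(\tfrac12,-\tfrac12\log k)$. The *frontier* of $\theta$ is the line $\ell(\theta)$ that minimizes $L_\theta$ at every budget (Hoffmann et al., 2022):
$$a(\theta)=\frac{\beta}{\alpha+\beta},\qquad b(\theta)=\frac1{\alpha+\beta}\log\frac{\alpha A}{\beta B}.$$
We write $\ell^*=(a^*,b^*)=\ell(\theta^*)$ and $\gamma=\alpha^*a^*=\beta^*(1-a^*)$.

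Fix two distinct pilot rays and a compact rectangle $\mathcal K\subset(0,1)\times\mathbb R$ containing them and $\ell(\Theta)$. A *policy* chooses $\ell_t\in\mathcal K$ from past data and observes
$$Y_t=\Psi(\theta^*,\ell_t)+\sigma\xi_t,$$
where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian vectors.

**Definition 2 (Refit loop).** The first $m\ge1$ rounds alternate between the pilot rays, so $m=1$ is a single round at a single ratio. For $t\ge m$ the loop sets $\ell_{t+1}=\ell(\hat\theta_t)$, where $\hat\theta_t$ is any measurably chosen global minimizer of
$$Q_t(\theta)=\sum_{s\le t}|Y_s-\Psi(\theta,\ell_s)|^2 .$$
The *free loop* minimizes over $\Theta$. The *tied loop* minimizes over $\Theta\cap\{\alpha=\beta\}$, and so always recommends a ray.

**Definition 3 (Coverage and waste).** Let $\bar\ell_T=(\bar a_T,\bar b_T)$ be the mean of $\ell_1,\dots,\ell_T$. The *coverage* and the *waste* are
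$$S_T=\sum_{t\le T}|\ell_t-\bar\ell_T|^2,\qquad W_T=\sum_{t\le T}\sum_{j\le n}\bigl[\Psi_j(\theta^*,\ell_t)-\Psi_j(\theta^*,\ell^*)\bigr].$$

Up to constants, $S_T$ is the sum of squared deviations of $\log(D/N)$ from its mean at each budget. Constants $c,C>0$ may depend on $\Theta,\mathcal K,\theta^*,\sigma$, the ladder and the pilot rays, but never on $m$, $t$ or $T$. At a fixed budget the loss is smooth and strongly convex in $x$, so
$$W_T\asymp\sum_{t\le T}|\ell_t-\ell^*|^2\ \ge\ S_T. \tag{1}$$
The waste is also comparable to the compute that frontier models of equal loss would have saved.

### 3.1 The price of coverage

Following Kricheli et al., let $\kappa_{A,B}$ be the condition number of the Gram matrix of the columns $N^{-\alpha^*}$ and $D^{-\beta^*}$ over all runs.

**Proposition 1 (The frontier is singular).**

1. Every line $\ell'=(a^*,b')$ is the frontier of a Chinchilla law that agrees with the true law along all of $\ell'$.
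2. Every design of $T$ rounds satisfies $\kappa_{A,B}\ge cT/W_T$.

*Proof.* Appendix B.1.

Thus a fixed conditioning target forces linear waste. A smaller amount of waste cannot be avoided by any policy.

**Proposition 2 (Lower bound).** For all large $T$ there is $\theta'\in\Theta$, within $CT^{-1/4}$ of $\theta^*$, such that every policy has $\mathbb EW_T\ge c\sqrt T$ under at least one of $\theta^*$ and $\theta'$.

*Proof.* Appendix B.1.

### 3.2 Free exponents

**Theorem 1 (The free loop generates its own coverage).** For every $m\ge1$ and $T\ge2$, the free loop satisfies the following.

1. For every $z\ge\log T$, we have $\Pr(S_T\le z)\le Cz\,T^{-1/2}\log^6T$.
2. The error and the waste obey
$$\mathbb E|\hat\theta_T-\theta^*|^2\le\frac{C\log^8T}{\sqrt T},\qquad \mathbb EW_T\le C\bigl(m+\sqrt T\log^8T\bigr).$$
3. For fixed $m$, almost surely $S_T=T^{1/2+o(1)}$ and $W_T=T^{1/2+o(1)}$ as $T\to\infty$.

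*Proof.* Appendix B.4.

No condition on the exponent gap is needed. Since all five parameters are recovered, so is the optimal ratio at any fixed budget beyond the ladder.

The proof rests on two lemmas. The first says that any variation among the lines identifies the law globally.

**Lemma 1 (Coverage identifies the law).** For all $\theta,\theta'\in\Theta$ and $\ell_1,\dots,\ell_t\in\mathcal K$,
$$\sum_{s\le t}|\Psi(\theta,\ell_s)-\Psi(\theta',\ell_s)|^2\ge cS_t\,|\theta-\theta'|^2 .$$

*Proof.* Appendix B.2.

The second says that a lack of variation cannot last. Along the mean training line, the two terms of a law decay at rates $\alpha\bar a$ and $\beta(1-\bar a)$, and
$$\alpha\bar a-\beta(1-\bar a)=(\alpha+\beta)\bigl(\bar a-a(\theta)\bigr). \tag{2}$$
A law that recommends keeping the slope $\bar a$ must therefore be a single power law plus a constant on that line. Splitting the two rates by $h$ bends this curve by order $h^2$, always in the same direction. When the averaged noise, of size $t^{-1/2}$, has that bend, least squares fits it with $h$ of order $t^{-1/4}$. By (2), the recommended slope then moves by the same order.

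To state this precisely, treat functions of $v$ as vectors indexed by the ladder. Let $w$ be the unit vector in $\operatorname{span}\{\mathbf 1,e^{-\gamma v},ve^{-\gamma v},v^2e^{-\gamma v}\}$ that is orthogonal to the first three vectors and has $w_0:=\langle w,v^2e^{-\gamma v}\rangle>0$. Then
$$Z_t=\sum_{s\le t}\langle w,\xi_s\rangle$$
is a standard Gaussian random walk, and it does not depend on the policy.

**Lemma 2 (A narrow design moves the fit).** Let $T$ be large and $\lambda=\log T$. With probability at least $1-C/T$, the free fit satisfies the following for all $t\in[\lambda^{14},T]$:
$$S_t\le\frac{\sqrt t}{\lambda^6}\ \text{ and }\ Z_t\ge\frac{\sqrt t}{4\lambda}\qquad\Longrightarrow\qquad\bigl(a(\hat\theta_t)-\bar a_t\bigr)^2\ge\frac1{\lambda^2\sqrt t}.$$

*Proof.* Appendix B.3.

### 3.3 Tied exponents

If $\alpha=\beta$ is imposed, the two rates coincide on every ray and cannot split. The fitted ratio still changes after each round, but these changes add almost no coverage.

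**Theorem 2 (The tied loop stays at the accuracy of its pilot).** Suppose $\alpha^*=\beta^*$. Fix an integer $d\ge2$ and $\delta>0$, and let $T=m^d$. For all large $m$, with probability at least $1-\delta$, the tied loop satisfies
$$S_T\le Cm,\qquad \min_{m^{8/5}\le t\le T}|b(\hat\theta_t)-b^*|\ge\frac c{\sqrt m},\qquad W_T\ge cT^{1-1/d}.$$
The constants may also depend on $d$ and $\delta$.

*Proof.* Appendix B.5.

**Table 1.** Three ways to continue the same pilot of $m=T^{1/d}$ rounds when $\alpha^*=\beta^*$. The orders hold in probability.

| Continuation | Coverage $S_T$ | Waste $W_T$ |
|---|---|---|
| Keep both pilot rays | $\Theta(T)$ | $\Theta(T)$ |
| Tied loop | $\Theta(T^{1/d})$ | $\Omega(T^{1-1/d})$ |
| Free loop | $T^{1/2+o(1)}$ | $T^{1/2+o(1)}$ |

## 4 Discussion and conclusions

**An unstable allocation exponent does useful work.** For one fit on one ray, its sensitivity to noise is a defect. In the loop, the same sensitivity supplies the amount of coverage that balances learning against waste.

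**Conditioning and waste are different objectives.** By Proposition 1 and Theorem 1, the free loop has $\kappa_{A,B}\ge T^{1/2-o(1)}$ almost surely. It eventually misses every fixed conditioning target, although its waste is nearly optimal. The threshold of Kricheli et al. suits a study whose only product is the fit. When the trained models are also the product, coverage per round should shrink.

**A true constraint can hurt.** A laboratory that ties the exponents should keep adding off-ratio runs, because refitting will not supply them.

**Limitations.** All claims are theoretical, and we report no experiments. They assume a well-specified Chinchilla law, Gaussian noise, global least squares and a fixed ladder of at least five budgets. The constants come partly from compactness and the logarithmic powers are not optimized, so the theorems give no numerical guarantee for a handful of rounds. Growing ladders, and the Kaplan and Droppo-Elibol laws, are not treated.

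## A Appendix - notation and tools

Throughout, $\lambda=\log T$ and $T$ is large. Bounded $T$ is absorbed into the constants. Symbols introduced inside a proof are local to it. We write $\bar\xi_t=t^{-1}\sum_{s\le t}\xi_s$ and $\Delta(\theta,\ell)=\Psi(\theta,\ell)-\Psi(\theta^*,\ell)$. In either loop,
$$S_{t+1}-S_t=\tfrac t{t+1}|\ell_{t+1}-\bar\ell_t|^2,\qquad S_t\ge c\,(\min(m,t)-1). \tag{3}$$

**Zeros.** An exponential polynomial $\sum_iP_i(v)e^{\mu_iv}$, with distinct real $\mu_i$ and nonzero real polynomials $P_i$, has *order* $\sum_i(1+\deg P_i)$. It has fewer real zeros than its order. This classical consequence of Rolle's theorem is Lemma 5 of Kricheli et al. In particular, the four vectors used to define $w$ are linearly independent.

**Lemma 3 (Uniform noise bounds).** Let $h:\Omega\times\mathcal K\to\mathbb R^n$ be Lipschitz, where $\Omega$ is a compact subset of a Euclidean space. Under any policy, with probability at least $1-C/T$, the following hold for all $\omega\in\Omega$ and all intervals $I\subset\{1,\dots,T\}$:
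$$\Bigl|\sum_{s\in I}\xi_s\Bigr|\le C\sqrt{\lambda|I|},\qquad \Bigl|\sum_{s\in I}\langle\xi_s,h(\omega,\ell_s)\rangle\Bigr|\le C\sqrt\lambda\Bigl(\sum_{s\in I}|h(\omega,\ell_s)|^2+T^{-2}\Bigr)^{1/2}.$$

*Proof.* The first bound follows from Gaussian tails and a union bound. For the second, let $X$ be the sum on the left and $V=\sum_{s\in I}|h(\omega,\ell_s)|^2$. For fixed $\omega$, $I$ and real $u$, the variable $e^{uX-u^2V/2}$ has mean one. Hence $uX\le u^2V/2+K\lambda$ except with probability $T^{-K}$.

Take $K$ large and apply a union bound over $I$, over a $T^{-3}$-net of $\Omega$, and over $u=\pm2^i$ with $|i|\le3\lambda$. Choosing $u$ with the sign of $X$ and with $|u|$ within a factor two of $\sqrt{\lambda/(V+T^{-2})}$ proves the claim on the net. Moving off the net changes $X$ by $O(\sqrt\lambda\,T^{-2})$ and $\sqrt V$ by $O(T^{-5/2})$. ∎

Let $\mathcal G$ be the event that Lemma 3 holds for the finitely many maps $h$ used below. In each map, $\omega$ lists the laws and the reference line involved. The bounds therefore apply at data-dependent values such as $\hat\theta_t$ and $\bar\ell_t$.

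The inequality $Q_t(\hat\theta_t)\le Q_t(\theta^*)$ reads $\sum_s|\Delta(\hat\theta_t,\ell_s)|^2\le2\sigma\sum_s\langle\xi_s,\Delta(\hat\theta_t,\ell_s)\rangle$. By Lemmas 3 and 1, on $\mathcal G$ we get
$$\sum_{s\le t}|\Delta(\hat\theta_t,\ell_s)|^2\le C\lambda,\qquad S_t\,|\hat\theta_t-\theta^*|^2\le C\lambda\qquad(t\le T). \tag{4}$$
This also holds for the tied fit when $\alpha^*=\beta^*$.

**Splitting the objective.** At a fixed time $t$, put $\bar\Delta(\theta)=\Delta(\theta,\bar\ell_t)$ and $r_s(\theta)=\Delta(\theta,\ell_s)-\bar\Delta(\theta)$. Expanding the squares gives
$$Q_t(\theta)=\text{const}+t\,|\sigma\bar\xi_t-\bar\Delta(\theta)|^2+R_t(\theta), \tag{5}$$
where
$$R_t=\sum_{s\le t}|r_s|^2+2\Bigl\langle\bar\Delta,\sum_{s\le t}r_s\Bigr\rangle-2\sigma\sum_{s\le t}\langle\xi_s,r_s\rangle .$$
Taylor expansion in $\ell$, with $\sum_s(\ell_s-\bar\ell_t)=0$, gives
$$r_s=O(|\ell_s-\bar\ell_t|),\qquad \sum_{s\le t}r_s=O(S_t). \tag{6}$$
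The same bounds hold for the $\theta$-derivatives of each fixed order.

## B Appendix - proofs

### B.1 Proofs of Propositions 1 and 2

**Proposition 1.** On $\ell'=(a^*,b')$ the true loss is $E^*+Me^{-\gamma v}$, where $M=A^*e^{-\alpha^*b'}+B^*e^{\beta^*b'}$. The law
$$\theta'=\bigl(a^*Me^{\alpha^*b'},\ (1-a^*)Me^{-\beta^*b'},\ E^*,\alpha^*,\beta^*\bigr)$$
has the same losses there, and Definition 1 gives $\ell(\theta')=\ell'$.

For item 2, the combination $\alpha^*A^*N^{-\alpha^*}-\beta^*B^*D^{-\beta^*}$ vanishes on $\ell^*$, so it is $O(|\ell_t-\ell^*|)$ in round $t$. By (1), the smaller Gram eigenvalue is at most $CW_T$. The larger is at least $cT$. ∎

**Proposition 2.** We use the two-point argument of Broder and Rusmevichientong (2012). Take $\theta'$ as above with $b'=b^*+h$ and $h=T^{-1/4}$. It depends smoothly on $h$ and equals $\theta^*$ at $h=0$. Hence $|\theta'-\theta^*|\le Ch$, and $\theta'\in\Theta$ for large $T$.

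The two laws agree on $\ell'$, so $|\Delta(\theta',\ell)|\le Ch|\ell-\ell'|$. The chain rule for relative entropy and (1) give
$$\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_{\theta^*})\le Ch^2\,\mathbb E_{\theta'}W_T .$$
If $\mathbb E_{\theta'}W_T\ge\sqrt T$ we are done. Otherwise the divergence is bounded.

Let $G=\{\sum_t|\ell_t-\ell'|^2\ge Th^2/4\}$. On its complement, $\sum_t|\ell_t-\ell^*|^2\ge Th^2/4$. The Bretagnolle-Huber inequality gives $\mathbb P_{\theta'}(G)+\mathbb P_{\theta^*}(G^c)\ge\frac12e^{-\mathrm{KL}}\ge c$, and (1) finishes the proof. ∎

### B.2 Proof of Lemma 1

It suffices to prove the two-line bound
$$|\Psi(\theta,\ell)-\Psi(\theta',\ell)|^2+|\Psi(\theta,\ell')-\Psi(\theta',\ell')|^2\ge c\,|\ell-\ell'|^2|\theta-\theta'|^2. \tag{7}$$
Indeed, we can then sum over all pairs of rounds and use $\sum_{s,s'}|\ell_s-\ell_{s'}|^2=2tS_t$.

**Step 1: A limiting difference.** Suppose (7) fails. Take convergent sequences $\theta_i\ne\theta_i'$ and $\ell_i\ne\ell_i'$ along which the left side is $o(|\ell_i-\ell_i'|^2|\theta_i-\theta_i'|^2)$. Along a subsequence, $F_i=(L_{\theta_i}-L_{\theta_i'})/|\theta_i-\theta_i'|$ converges in $C^1$ on compact sets to a function
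$$F(x,y)=f_0+f(x)+g(y).$$

If the limiting laws differ, $F$ is a nonzero multiple of their difference. If they agree, $F$ is a derivative of $L_\theta$ in a unit direction of $\theta$. In both cases $F\not\equiv0$, and $f$ and $g$ are exponential polynomials of order at most two that vanish at $+\infty$.

The function $F$ vanishes at the $n\ge5$ ladder points of each limiting line $\ell,\ell'$. Its restriction to a line has order at most five, so it vanishes on both lines entirely. It remains to show that $f$ is constant. Then $f=0$, and vanishing on $\ell$ forces $g=0$ and $f_0=0$, a contradiction.

**Step 2: Distinct limiting lines.** Write the lines as $y=\varphi_1(x)$ and $y=\varphi_2(x)$. Then $f$ is invariant under $\varphi_2^{-1}\circ\varphi_1$, an increasing affine map other than the identity. This map has an infinite orbit, so $f$ takes one value infinitely often. By the zero bound, $f$ is constant.

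**Step 3: Equal limiting lines.** We may assume $(\ell_i'-\ell_i)/|\ell_i'-\ell_i|\to(\dot a,\dot b)\ne0$. The values of $F_i$ at the ladder points of both lines are $o(|\ell_i'-\ell_i|)$. Difference quotients therefore give
$$(\dot av_j+\dot b)\bigl(f'(x_j)-g'(y_j)\bigr)=0$$
at each ladder point $(x_j,y_j)$ of $\ell=(a,b)$. Differentiating along $\ell$ gives $af'(x_j)+(1-a)g'(y_j)=0$. Hence $f'(x_j)=0$ for at least four values of $j$. Since $f'$ has order at most two, $f$ is constant. ∎

### B.3 Proof of Lemma 2

Work on $\mathcal G$. Fix $t\in[\lambda^{14},T]$ satisfying both hypotheses, drop the subscript $t$, and put $\epsilon=(\lambda/t)^{1/4}=o(1)$. Then $|\bar\xi|\le C\epsilon^2$. Suppose that
$$\bigl(a(\hat\theta)-\bar a\bigr)^2<\lambda^{-2}t^{-1/2}. \tag{8}$$
We construct $\theta'\in\Theta$ with $Q(\theta')<Q(\hat\theta)$.

**Step 1: Only the mean line matters.** By (4), (6) and Cauchy-Schwarz,
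$$|\bar\Delta(\hat\theta)|\le C\sqrt{\lambda/t}+CS/t\le C\epsilon^2,\qquad \sum_s|r_s(\hat\theta)|^2\le C\lambda .$$
Let $\theta'\in\Theta$ satisfy $|\theta'-\hat\theta|=O(\epsilon)$ and $\bar\Delta(\theta')=O(\epsilon^2)$. Then (6) gives $\sum_s|r_s(\theta')-r_s(\hat\theta)|^2\le C\epsilon^2S$. Bound the three terms of $R$ by Cauchy-Schwarz, (6) and Lemma 3, respectively. Since $\epsilon\sqrt S\le\lambda^{-11/4}$, this yields
$$|R(\theta')-R(\hat\theta)|\le C\bigl(\epsilon\sqrt{\lambda S}+\epsilon^2S+\sqrt\lambda/T\bigr)=O(\lambda^{-9/4}). \tag{9}$$

**Step 2: Moment coordinates.** On the mean line,
$$\Psi(\theta,\bar\ell)=E\mathbf 1+M\bigl[\rho e^{-pv}+(1-\rho)e^{-qv}\bigr],$$
where
$$p=\alpha\bar a,\qquad q=\beta(1-\bar a),\qquad M\rho=Ae^{-\alpha\bar b},\qquad M(1-\rho)=Be^{\beta\bar b}.$$
The map $\theta\mapsto(E,M,\rho,p,q)$ is a smooth change of coordinates, uniformly in $\bar\ell$. On $\Theta$, the quantities $M$, $\rho$ and $1-\rho$ are bounded away from zero. Define
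$$\mu=\rho p+(1-\rho)q,\qquad \nu=\tfrac12M\rho(1-\rho)(p-q)^2,\qquad \chi=(E,M,\mu,\nu).$$
Expanding around the rate $\mu$ gives
$$\Psi(\theta,\bar\ell)=\Gamma(\chi)+O(\nu^{3/2}),\qquad \Gamma(\chi)=E\mathbf 1+(M+\nu v^2)e^{-\mu v}. \tag{10}$$
Hats and stars denote values at $\hat\theta$ and $\theta^*$. By (2) and (8), $\hat\nu\le C\lambda^{-2}t^{-1/2}$.

We claim that $\hat\chi-\chi^*\to0$ uniformly as $T\to\infty$. Consider any limit point of $(\hat\theta,\bar\ell)$. By Step 1, it satisfies
$$\hat E+\hat Me^{-\hat\mu v}=E^*+M^*\bigl[\rho^*e^{-p^*v}+(1-\rho^*)e^{-q^*v}\bigr]$$
on the ladder. The difference has order at most four, so the identity holds for all $v$. The weights and rates are positive, so $p^*=q^*=\hat\mu$, $M^*=\hat M$ and $E^*=\hat E$. This proves the claim. In particular $\nu^*\to0$ and, by (2), $\bar a\to a^*$.

Let $H$ be the derivative of $\Gamma$ at $(E^*,M^*,\gamma,0)$. Its columns are $\mathbf 1$, $e^{-\gamma v}$, $-M^*ve^{-\gamma v}$ and $v^2e^{-\gamma v}$, so its least singular value is bounded below. By (2), $\chi^*$ is within $O(\sqrt{\nu^*})$ of this base point. The derivative of $\Gamma$ between $\chi^*$ and $\hat\chi$ is therefore $H+o(1)$, and (10) gives
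$$|\hat\chi-\chi^*|\le C|\Gamma(\hat\chi)-\Gamma(\chi^*)|\le C\epsilon^2+o(\nu^*).$$
Since $\nu^*\le\hat\nu+|\hat\chi-\chi^*|$, both $|\hat\chi-\chi^*|$ and $\nu^*$ are $O(\epsilon^2)$.

Consequently, every $\theta\in\Theta$ with $\chi-\chi^*=O(\epsilon^2)$ satisfies
$$\bar\Delta(\theta)=H(\chi-\chi^*)+O(\epsilon^3). \tag{11}$$

**Step 3: A feasible competitor.** Let $\Pi$ be the orthogonal projection onto the range of $H$. Define $u\in\mathbb R^4$ by $Hu=\sigma\Pi\bar\xi$, so that $|u|\le C\epsilon^2$. Since $w^{\mathsf T}H=(0,0,0,w_0)$,
$$w_0u_4=\sigma Z_t/t>0 .$$
The last coordinate of $\chi^*+u$ is thus positive. For any weight $\rho$ bounded away from $0$ and $1$, there is therefore a law with that weight, with $p\ge q$, and with $\chi=\chi^*+u$.

The fit may lie on the boundary of $\Theta$, so we choose the weight with care. Let $\Theta$ contain the ball of radius $r_0$ around $\theta^*$, and put $\theta^\circ=\hat\theta+K\epsilon(\theta^*-\hat\theta)$ for a constant $K$. By convexity, $\Theta$ contains the ball of radius $K\epsilon r_0$ around $\theta^\circ$. Let $\theta'$ be the law just described with the weight of $\theta^\circ$.

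The coordinates $(E,M,p,q)$ of both $\hat\theta$ and $\theta'$ are within $C\epsilon$ of those of $\theta^*$. The same holds on the whole segment from $\hat\theta$ to $\theta^*$. Indeed, $E,p,q$ are linear in $\theta$, and on that segment $M$ is within $C\epsilon$ of the linear function $Ae^{-\alpha^*\bar b}+Be^{\beta^*\bar b}$.

Hence $|\theta'-\theta^\circ|\le C_1\epsilon$, with $C_1$ independent of $K$. Taking $K=C_1/r_0$ gives $\theta'\in\Theta$ and $|\theta'-\hat\theta|=O(\epsilon)$. By (11), $\bar\Delta(\theta')=O(\epsilon^2)$, so (9) applies.

**Step 4: The competitor fits better.** Put $g=H(\chi^*+u-\hat\chi)=O(\epsilon^2)$. By (11),
$$\sigma\bar\xi-\bar\Delta(\theta')=\sigma(I-\Pi)\bar\xi+O(\epsilon^3),\qquad \sigma\bar\xi-\bar\Delta(\hat\theta)=\sigma(I-\Pi)\bar\xi+g+O(\epsilon^3).$$
The vector $g$ is orthogonal to $(I-\Pi)\bar\xi$, and
$$|g|\ge\langle w,g\rangle=\frac{\sigma Z_t}t+w_0(\nu^*-\hat\nu)\ge\frac{\sigma}{4\lambda\sqrt t}-\frac{C}{\lambda^2\sqrt t}\ge\frac\sigma{8\lambda\sqrt t}.$$
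Also $t\epsilon^5\le\lambda^{-9/4}$, because $t\ge\lambda^{14}$. Now (5) and (9) give
$$Q(\hat\theta)-Q(\theta')\ge\frac{\sigma^2}{64\lambda^2}-O(\lambda^{-9/4})>0 .$$
This contradicts the choice of $\hat\theta$, so (8) is false. ∎

### B.4 Proof of Theorem 1

Fix an integer $t_0\in[\lambda^{14},T/2]$. Let $X_t=\sqrt t/(2\lambda)-Z_t$, and let $\tau$ be the first $t\ge t_0$ with $X_t\le0$.

**Step 1: Waiting for favorable noise.** We show that
$$q_t:=\Pr(\tau>t)\le C\sqrt{t_0/t}\qquad(t_0\le t\le T). \tag{12}$$
Harris's inequality states that two nonincreasing functions of independent variables are nonnegatively correlated. Both $X_t^+$ and $\mathbf 1\{\tau>t\}$ are nonincreasing in the increments of $Z$, so
$$\mathbb E[X_t;\tau>t]\ge q_t\,\mathbb EX_t^+\ge q_t\sqrt{t/(2\pi)} .$$
On $\{t_0<\tau\le t\}$, the overshoot $-X_\tau$ is at most $\max_{s\le T}|Z_s-Z_{s-1}|$. This maximum has mean $O(\sqrt\lambda)=O(\sqrt{t_0})$. Optional stopping from time $t_0$, on the event $\{\tau>t_0\}$, therefore gives
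$$\mathbb E[X_t;\tau>t]\le C\sqrt{t_0}+\frac1{4\lambda}\sum_{s=t_0}^{t-1}\frac{q_s}{\sqrt s}.$$
With $K=\max_{t_0\le t\le T}q_t\sqrt t$, the two displays give $K/\sqrt{2\pi}\le C\sqrt{t_0}+K/4$. Since $1/\sqrt{2\pi}>1/4$, this proves (12).

**Step 2: Favorable noise creates coverage.** Suppose that $t_0\ge m$, that $\mathcal G$ holds, and that $\tau\le T/2$. For $t\in[\tau,\tau+\tau/\lambda^4]$, Lemma 3 gives
$$Z_t\ge\frac{\sqrt\tau}{2\lambda}-\frac{C\sqrt\tau}{\lambda^{3/2}}\ge\frac{\sqrt t}{4\lambda}.$$
Either $S_t>\sqrt t/\lambda^6$ somewhere in this window, or Lemma 2 applies throughout it. In the second case, (3) shows that each of at least $\tau/\lambda^4$ rounds adds at least $1/(3\lambda^2\sqrt\tau)$ to the coverage. In both cases,
$$S_T\ge\frac{\sqrt{t_0}}{3\lambda^6}. \tag{13}$$

**Step 3: Item 1.** Given $z\ge\lambda$, take $t_0=\lceil16\lambda^{12}z^2\rceil\ge\lambda^{14}$. If $t_0>T/2$, the claimed bound is trivial. If $t_0\le T/2$ and $m>t_0$, then $S_T>z$ by (3). Otherwise (12) and (13) give
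$$\Pr(S_T\le z)\le\Pr(\mathcal G^c)+\Pr(\tau>T/2)\le C\lambda^6z/\sqrt T .$$

**Step 4: Items 2 and 3.** By (4), item 1 and the boundedness of $\Theta$,
$$\mathbb E|\hat\theta_T-\theta^*|^2\le\frac CT+C\,\mathbb E\min\Bigl(1,\frac\lambda{S_T}\Bigr)\le\frac CT+C\int_0^1\min\Bigl(1,\frac{C\lambda^7}{u\sqrt T}\Bigr)du\le\frac{C\lambda^8}{\sqrt T}.$$
The frontier is Lipschitz in $\theta$. Summing over rounds and using (1) gives the bound on $\mathbb EW_T$.

For fixed $m$ and $T=2^i$, the events $\{S_T\le\sqrt T/\lambda^8\}$ and $\{W_T\ge\sqrt T\lambda^{10}\}$ have probability $O(i^{-2})$. Item 3 follows from the Borel-Cantelli lemma, the monotonicity of $S_T$ and $W_T$, and (1). ∎

### B.5 Proof of Theorem 2

Every line is now a ray $(\frac12,b)$, which we identify with $b$. Note that $\lambda=d\log m$. Put
$$t_1=\lceil m^{8/5}\rceil,\qquad S^\circ=\sum_{s\le m}(b_s-b^*)^2\asymp m,$$
$$u_t=t\,(b_{t+1}-\bar b_t),\qquad U_t=\sqrt{u_t^2+m^2},\qquad \Lambda_t=m^{5/4}+t\,m^{-3/5}.$$
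Then
$$u_{t+1}=u_t+(t+1)(b_{t+2}-b_{t+1}),\qquad S_{t+1}-S_t\le U_t^2/t^2. \tag{14}$$
We show that the noise in $u_t$ is essentially multiplicative. A moment of order below one then contracts, as in the stability theory of Khasminskii (2012), and keeps $U_t$ below $\Lambda_t$.

**Step 1: Initial bounds.** Let $\mathcal G_t$ be the event that, through time $t$, the bounds defining $\mathcal G$ hold and $|\bar\xi_s|\le\lambda^{1/4}/\sqrt s$ for $s\ge m$. Lemma 3 and the law of the iterated logarithm give $\Pr(\mathcal G_T)\to1$.

On $\mathcal G_t$, (3) and (4) give $|\hat\theta_s-\theta^*|\le C\sqrt{\lambda/m}$ for $m\le s\le t$. For $t\ge t_1$ it follows that
$$S_{t_1}\le S^\circ+C\lambda m^{3/5},\qquad U_{t_1}\le C\sqrt\lambda\,m^{11/10},\qquad |\bar b_t-b^*|\le C\sqrt{\lambda/m}. \tag{15}$$
Let $\tau$ be the first $t\ge t_1$ at which $\mathcal G_t$ fails, or $S_t>2S^\circ$, or $U_t>\Lambda_t$. In Steps 2-4, fix $t\le T$ with $t_1\le t<\tau$, so that $S_t\asymp m=o(t)$. Steps 3 and 4 also take $t<T$.

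**Step 2: The Hessian.** Use the coordinates $\vartheta=b(\theta)$ and $\eta=(E,\alpha,M)$, where $M=Ae^{-\alpha\bar b_t}+Be^{\alpha\bar b_t}$. In these coordinates,
$$\Psi(\theta,b)=E\mathbf 1+M\,\frac{\cosh\alpha(b-\vartheta)}{\cosh\alpha(\bar b_t-\vartheta)}\,e^{-\alpha v/2}.$$
Thus $\bar\Delta$ depends only on $\eta$, and its derivative in $\eta$ has full rank. Since $\tanh$ has positive derivative, $|\partial_\vartheta\Psi(\theta,b)|\asymp|b-\bar b_t|$. The parameter derivatives of $\partial_\vartheta\Psi$ are also $O(|b-\bar b_t|)$.

By (6) and Lemma 3, the derivatives of $R_t$ up to order three are $O(m)$. At $\theta^*$, both $r_s$ and $\bar\Delta$ vanish, so
$$\nabla R_t(\theta^*)=O(\sqrt{\lambda m}),\qquad \partial_\vartheta^2R_t(\theta^*)=2\sum_{s\le t}|\partial_\vartheta\Psi(\theta^*,b_s)|^2+O(\sqrt{\lambda m})\asymp m .$$

Consider the ball of radius $C\sqrt{\lambda/m}$ around $\theta^*$. On it, $\nabla R_t=O(\sqrt{\lambda m})$. By (5), the Hessian of $Q_t$ there has $\eta\eta$ block $\asymp tI$, $\vartheta\vartheta$ entry $\asymp m$, and mixed entries $O(m)$. The same holds for any average $\mathcal H$ of Hessians over the ball. Block inversion gives
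$$(\mathcal H^{-1})_{\vartheta\vartheta}\asymp1/m,\qquad\text{and all other entries of }\mathcal H^{-1}\text{ are }O(1/t). \tag{16}$$

The fit is interior in the tied class, so $\nabla Q_t(\hat\theta_t)=0$. The $\eta$ part of this equation yields
$$|\hat\eta-\eta^*|\le C\bigl(|\bar\xi_t|+\sqrt{\lambda m}/t\bigr). \tag{17}$$
Moving from $\bar b_t$ to $b_{t+1}$ changes $\Delta(\hat\theta_t,\cdot)$ by at most $C|\hat\theta_t-\theta^*|\,|u_t|/t$. The next prediction error therefore satisfies
$$|\Delta(\hat\theta_t,b_{t+1})|\le C\epsilon_t,\qquad \epsilon_t:=\frac{\lambda^{1/4}}{\sqrt t}+\sqrt{\frac\lambda m}\,\frac{U_t}t=o(1). \tag{18}$$

**Step 3: One refit.** Work on $\mathcal G_{t+1}$. Put $\zeta=1+|\xi_{t+1}|$ and $\rho=U_t/(tm)$, so that $\rho\ge1/t$. Let $h=(h_\eta,h_\vartheta)$ be $\hat\theta_{t+1}-\hat\theta_t$ in the coordinates of Step 2. The next first-order condition is $\nabla Q_t(\hat\theta_{t+1})=G(\hat\theta_{t+1})$, where
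$$G(\theta)=2\nabla\Psi(\theta,b_{t+1})^{\mathsf T}\bigl(Y_{t+1}-\Psi(\theta,b_{t+1})\bigr).$$
The $\eta$ part of $G$ and its derivatives are $O(\zeta)$. The $\vartheta$ part and its derivatives are $O(\zeta|u_t|/t)$. Applying (16) to the Hessian averaged between the two fits gives $|h_\eta|\le C\zeta/t$ and $|h|\le C\zeta\rho$.

Now expand at $\hat\theta_t$. The vector $\nabla^2Q_t(\hat\theta_t)h-G(\hat\theta_t)$ has $\eta$ part
$$O\bigl(t|h_\eta|^2+m|h|^2+\zeta|h|\bigr)=O(t\zeta^2\rho^2)$$
and $\vartheta$ part
$$O\bigl(m|h|^2+\zeta|h|\,|u_t|/t\bigr)=O(m\zeta^2\rho^2).$$
By (16),
$$h_\vartheta=\bigl[\nabla^2Q_t(\hat\theta_t)^{-1}G(\hat\theta_t)\bigr]_\vartheta+O(\zeta^2\rho^2).$$
Here $h_\vartheta=b_{t+2}-b_{t+1}$, the residual in $G(\hat\theta_t)$ is $\sigma\xi_{t+1}-\Delta(\hat\theta_t,b_{t+1})$, and $\rho\le\epsilon_t$. Using (14), (16) and (18), we obtain
$$u_{t+1}=u_t+\langle g_t,\xi_{t+1}\rangle+O\bigl(\zeta^2\epsilon_tU_t/m\bigr),\qquad \frac{c|u_t|}m-C\le|g_t|\le\frac{CU_t}m, \tag{19}$$
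where $g_t$ is determined by the first $t$ rounds.

**Step 4: A contracting moment.** Let $p=1-1/(10d)$ and $F(u)=U^p$, where $U=\sqrt{u^2+m^2}$. Then $|F'|\le U^{p-1}$ and
$$F''=-p(1-p)U^{p-2}+p(2-p)m^2U^{p-4}.$$
For every real $z$,
$$F(u+z)\le F(u)+F'(u)z+\tfrac12F''(u)z^2+CU^{p-3}|z|^3 .$$
For $|z|\le U/2$ this is Taylor's theorem. For larger $|z|$, every other term is $O(U^{p-3}|z|^3)$.

Put $z_0=\langle g_t,\xi_{t+1}\rangle$. By (19),
$$U_{t+1}^p\mathbf 1_{\mathcal G_{t+1}}\le U_t^p+F'(u_t)z_0+\tfrac12F''(u_t)z_0^2+C\zeta^6U_t^p\bigl(\epsilon_t/m+m^{-3}\bigr).$$
This also holds off $\mathcal G_{t+1}$, because the right side is at least $F(u_t+z_0)\ge0$. The bounds on $g_t$ imply
$$\tfrac12F''(u_t)|g_t|^2\le-cU_t^p/m^2+Cm^{p-2}.$$
Since $U_t\le\Lambda_t$, we have $\epsilon_t/m\le f_t+o(m^{-2})$, where
$$f_t=\frac{\lambda^{1/4}}{m\sqrt t}\mathbf 1\{t\le\lambda m^2\}+\frac{\sqrt\lambda}{m^{1/4}t},\qquad \sum_{t\le T}f_t\le C\lambda^{3/4}.$$
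Define $X_t=(U_t/\Lambda_t)^p\mathbf 1_{\mathcal G_t}$, and let $\mathbb E_t$ denote expectation given the first $t$ rounds. As $\Lambda_t$ increases, we obtain on $\{\tau>t\}$
$$\mathbb E_tX_{t+1}\le\bigl(1+Cf_t-cm^{-2}\bigr)X_t+Cm^{p-2}\Lambda_t^{-p}. \tag{20}$$

**Step 5: The coverage stalls.** By (15), $X_{t_1}\le m^{-1/10}$. The last terms of (20) sum to at most $Cm^{-2/5}T^{1-p}=Cm^{-3/10}$. Also $\prod_t(1+Cf_t)=m^{o(1)}$. Iterating (20) for the stopped process gives
$$\mathbb EX_{\tau\wedge T}+\frac c{m^2}\,\mathbb E\sum_{t_1\le t<\tau\wedge T}X_t\le m^{-1/10+o(1)}.$$
Hence, with probability $1-o(1)$, the event $\mathcal G_T$ holds, $X_{\tau\wedge T}\le1$, and the sum of the $X_t$ is at most $m^2$. Before $\tau$ we have $U_t^2\le\Lambda_t^2X_t$ and $X_t\le1$. So on this event, (14) gives
$$S_{\tau\wedge T}-S_{t_1}\le2m^{5/2}\sum_{t\ge t_1}t^{-2}+2m^{-6/5}m^2\le Cm^{9/10}.$$
None of the three stopping conditions is then met at $\tau\wedge T$. Therefore $\tau>T$ and
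$$S_T\le S^\circ+Cm^{9/10}. \tag{21}$$

**Step 6: The pilot's error remains.** Stay on this event, and let $t_1\le t\le T$. Write $\phi(b,\bar b_t)=\partial_\vartheta\Psi(\theta^*,b)$. This is a smooth function of both arguments, with norm $\asymp|b-\bar b_t|$. Then
$$\partial_\vartheta R_t(\theta^*)=-2\sigma\sum_{s\le t}\langle\xi_s,\phi(b_s,\bar b_t)\rangle .$$

By (15), the pilot rounds contribute $S^\circ+O(\sqrt{\lambda m})$ to $S_t$. By (21), the later rounds contribute $O(m^{9/10})$. Lemma 3 therefore bounds the part of the sum with $s>m$ by $o(\sqrt m)$. It also shows that replacing $\bar b_t$ by $b^*$ in the pilot part costs $O(\lambda)$. Uniformly in $t$,
$$\partial_\vartheta R_t(\theta^*)=-2\sigma G_0+o(\sqrt m),\qquad G_0=\sum_{s\le m}\langle\xi_s,\phi(b_s,b^*)\rangle .$$
The variable $G_0$ is a centered Gaussian with variance $\asymp m$. So $|G_0|\ge c\sqrt m$ with probability at least $1-\delta/2$.

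Finally, $\partial_\vartheta R_t(\hat\theta_t)=0$ and the second derivatives of $R_t$ are $O(m)$. Hence
$$c\sqrt m\le Cm\bigl(|b(\hat\theta_t)-b^*|+|\hat\eta-\eta^*|\bigr).$$
By (17), $|\hat\eta-\eta^*|=o(m^{-1/2})$. Thus $|b(\hat\theta_t)-b^*|\ge c/\sqrt m$ for all $t\in[t_1,T]$. Since $t_1=o(T)$, (1) gives $W_T\ge cT/m=cT^{1-1/d}$. ∎
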